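# How Much Information Is Sufficient for Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation that maximizes the forward information $I(Z_{t+1};Z_t,A_t)$ is sufficient for every reward function. Rakelly, Gupta, Florensa and Levine proved this, and conjectured that no representation with less information than the smallest maximizer can serve every task. We disprove the conjecture and determine how much information is needed. For an MDP with forward information $I$, action set $\mathcal A$ and effective horizon $T$, the worst-case cost of a representation that supports $\varepsilon$-optimal control under all rewards is $|\mathcal A|\,T\,I/\varepsilon^2$ nats, up to logarithms in $|\mathcal A|$ and $T$. The number of states plays no role. A standard objective attains this rate. Every maximizer of the predictive information bottleneck, with a penalty of order $\varepsilon^2/(|\mathcal A|T)$, lets $Q$-learning solve every task, at a cost only logarithmic in the distribution shift. This holds even when the maximizer discards almost all of the forward information. The lower bound applies to all representations, and shows that this threshold for the penalty is sharp up to logarithms.

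## 1 Introduction

A representation that is learned before the reward is known should be small, and it should not rule out good behavior on any later task. Rakelly et al. [1] made the second requirement precise. They showed that exact maximizers of forward information meet it, while maximizers of two other mutual information (MI) objectives need not. An exact maximizer, however, keeps everything that helps to predict the next state. They conjectured that this is unavoidable.

The question matters because MI objectives are often used with a penalty on $I(Z;S)$. Such a penalty makes the encoder discard some predictive information, and a later reward may depend on exactly what was discarded. Bounding the regret by the amount of lost information suggests that the penalty is safe only when almost nothing is lost.

In this paper we show that almost everything can be lost. A single task can exploit only one feature of the discarded information: which action to take, in the states that the task visits. It is therefore enough that no single additional feature be worth its price, and maximizers of a penalized objective have exactly this property. We obtain three results.

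1. **The bottleneck is sufficient** (Propositions 1 and 2). Take any maximizer of $I(S_{t+1};Z_t,A_t)-\beta I(Z_t;S_t)$ on data from the uniform policy. For every reward, $Q$-learning on $Z$ has normalized regret $\tilde O(\sqrt{\beta|\mathcal A|T})$. The bound does not involve the number of states or the amount of information lost. When the target is $Z_{t+1}$, as in [1], one more term appears, and we show that it is unavoidable.

2. **The optimal rate** (Propositions 3 and 4). Over MDPs with forward information at most $I$, the worst-case information needed to be $\varepsilon$-sufficient for every task lies between
$$
\Omega\!\left(\frac{|\mathcal A|\,T\,I}{\varepsilon^2\log T}\right)
\qquad\text{and}\qquad
O\!\left(\frac{|\mathcal A|\log|\mathcal A|\;T\,I}{\varepsilon^2}\right),
$$
once $I$ exceeds a polylogarithmic threshold. No objective improves on the bottleneck by more than logarithms in the worst case.

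3. **The conjecture is false** (Proposition 5). Keeping any fixed fraction of the forward information can cost $\Omega(\log|\mathcal S|)$ nats in an MDP where $O(T/\varepsilon^2)$ nats suffice for every task.

## 2 Related Work

We first review guarantees for learned representations, then work on their size, and finally the sources of our techniques.

**Sufficiency of representations.** Exact notions of sufficiency go back to state abstraction [2]. They have been established for exact optima of several predictive objectives [1, 3, 4], most recently for an adversarial objective under a realizability assumption [5]. Approximate versions bound the loss by an error in predicted values, rewards or latent states [6, 7, 8]. The direct way to extend such bounds to all rewards is to ask that the next state be about as predictable from $Z$ as from $S$. Proposition 5 shows that this can cost arbitrarily more information than control needs. The difference between what a state says about the future and about the past, which underlies our simplest counterexample, appears in [9, 10].

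**Compression in reinforcement learning.** The information bottleneck and its deterministic variant are due to [11, 12]. For one known reward, abstractions of size independent of $|\mathcal S|$ exist [13], and a bottleneck has been used to compress a given expert policy [14]. For all rewards at once, the sample cost of exploration grows with $|\mathcal S|$ [15], as does the rank of exact forward–backward representations [16]. We know of no earlier all-reward guarantee for bottleneck maximizers that is independent of $|\mathcal S|$, and of no earlier lower bound of the form above.

**Techniques.** Refining a partition until no simple test reveals more is the idea behind weak regularity [17], its entropy form [18], and omniprediction [19]. The ratio between the information gained by a feature and its cost is studied in [20]. Our dependence on the horizon uses the total-variance argument of [21] and a second-order change of measure in the style of [22]. Proposition 3 combines sampled lookahead [23] with the information bound on selection bias of [24]. The lower bound borrows random linear checks [25] and rewards built from a potential [26]. Its one-step core is a relative of the one-way gap-Hamming problem [27].

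## 3 Compressed Representations for RL

### 3.1 Preliminaries

**Reinforcement learning.** An MDP has finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a kernel $P(s'|s,a)$, and a discount $\gamma\in[0,1)$. We write $T=1/(1-\gamma)$. A *task* is a pair $(r,\rho)$ of a reward $r:\mathcal S\to[0,1]$ and an initial distribution $\rho$. As in the sufficiency proof of [1], the return starts at the next state. We normalize it:
$$
V^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(S_{t+1})\in[0,1].
$$
The *regret* of $\pi$ is $\max_{\pi'}V^{\pi'}-V^\pi$. The optimal value functions $V^*(s)$ and $Q^*(s,a)$ are normalized in the same way.

**Data.** A behavior policy $b(a|s)>0$ has a stationary distribution $\mu$ of full support. Put $\kappa=1/\min_{s,a}b(a|s)$, so that $\kappa=|\mathcal A|$ for the uniform policy. A *representation* is a kernel $\phi(z|s)$ with a finite alphabet, applied with fresh randomness at each step. Unless stated otherwise, information quantities refer to the law
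$$
\mu(s,z,a,s',z')=\mu(s)\,\phi(z|s)\,b(a|s)\,P(s'|s,a)\,\phi(z'|s').
$$
Logarithms are natural. The *forward information of the MDP* is $I_{\rm fwd}=I(S';S,A)$. Following [1], we measure the size of $\phi$ by $I(Z;S)$, which equals $H(Z)$ when $\phi$ is deterministic.

**Distribution shift.** Let $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{law}(S_t)$ be the occupancy of $\pi$ started from $\rho$. Taking suprema over stationary policies, define
$$
L=\sup_\pi \mathrm{KL}(d^\pi\|\mu),\qquad C=\sup_\pi\max_s \frac{d^\pi(s)}{\mu(s)}.
$$
Here $C$ is the usual concentrability coefficient, and $L\le\log C$.

### 3.2 Approximately Sufficient Representations

Being able to represent a good policy is weaker than being able to learn one [1, 2]. Our lower bound uses the weaker notion, and our guarantees for the bottleneck use the stronger one.

**Definition 1.** A representation is **$\varepsilon$-sufficient** for a task if some policy that observes only the $Z_t$ has regret at most $\varepsilon$. The policy may depend on the task and may have memory.

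**Definition 2.** Let $q$ be the unique solution of the latent Bellman equation
$$
q(z,a)=\mathbb E_\mu\big[(1-\gamma)r(S')+\gamma\max_{a'}q(Z',a')\,\big|\,Z=z,A=a\big].\tag{1}
$$
The **$Q$-learning regret** $\mathrm{Reg}(\phi)$ is the largest regret, in the original MDP, of a policy $\pi(a|z)$ that is greedy for $q$.

Independent data tuples are transitions of a finite MDP on the latent alphabet, so $q$ is the limit of tabular $Q$-learning on them [28]. We do not assume that $Z_t$ is Markov.

## 4 Forward Information with a Bottleneck

We study two objectives with a penalty $\beta\ge0$.

**Raw target:** The representation predicts the next state,
$$
\mathbb J^{\rm raw}_\beta=I(S';Z,A)-\beta I(Z;S).
$$

**Latent target:** The representation predicts its own next value,
$$
\mathbb J^{\rm fwd}_\beta=I(Z';Z,A)-\beta I(Z;S).
$$
At $\beta=0$ this is the forward objective of [1].

A *maximizer* may be taken over all representations or over the deterministic ones. In the second case one always exists. Since a constant representation scores $0$, every maximizer of either objective satisfies
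$$
I(Z;S)\le I_{\rm fwd}/\beta.\tag{2}
$$
Our guarantees need much less than global optimality.

**Definition 3.** A representation is **$\xi$-stable** for an objective if replacing $Z$ by $(Z,g(S,Z))$ raises the objective by at most $\xi$, for every function $g$ with at most $2|\mathcal A|+2$ values.

Maximizers of both kinds are $0$-stable.

## 5 Sufficiency Analysis

As in [1], we work with exact information quantities. For a given task, put
$$
\delta=\kappa\Big[\beta\big(2L+\log(4e|\mathcal A|)\big)+\xi C\Big].\tag{3}
$$

### 5.1 Raw Target

**Proposition 1.** *If $\phi$ is $\xi$-stable for $\mathbb J^{\rm raw}_\beta$, then for every task*
$$
\mathrm{Reg}(\phi)\le16\sqrt{T\delta}.
$$
*In particular, fix $L_0\ge0$ and let $1/\beta=256\,\kappa T\,(2L_0+\log(4e|\mathcal A|))/\varepsilon^2$. Every maximizer has $\mathrm{Reg}(\phi)\le\varepsilon$ on all tasks with $L\le L_0$, and satisfies*
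$$
I(Z;S)\le 256\,\big(2L_0+\log(4e|\mathcal A|)\big)\,\frac{\kappa\,T\,I_{\rm fwd}}{\varepsilon^2}.
$$

*Proof (sketch).* Given a policy, rejection sampling turns the data into that policy's occupancy. The acceptance rule is a feature that could be appended to $Z$. Its information gain is at least the acceptance rate times the error of the latent model under the policy. Its entropy is the acceptance rate times $\kappa$ and a logarithm. The acceptance rate cancels, so stability bounds the model error. A variance argument converts this error into regret. Appendix A.1 has the full proof. $\square$

Proposition 1 also bounds the number of latent states. Take $\beta=0$ and $\xi=\varepsilon^2/(256\kappa TC_0)$. Start from a constant representation, and append features for as long as one gains more than $\xi$. This stops after at most $I_{\rm fwd}/\xi$ steps. The result is a state aggregation with at most $(2|\mathcal A|+2)^{I_{\rm fwd}/\xi}$ classes, on which $Q$-learning is $\varepsilon$-optimal for every task with $C\le C_0$.

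### 5.2 Latent Target

With a latent target, the encoder pays to represent an effect before it gains anything from the cause. This makes the objective exponentially more sensitive to distribution shift.

**Proposition 2.** *(a) If $\phi$ is $\xi$-stable for $\mathbb J^{\rm fwd}_\beta$, then for every task*
$$
\mathrm{Reg}(\phi)\le16\sqrt{T\delta}+3\sqrt{\kappa\beta C}.
$$
*(b) For every $C>1$ there are an MDP with $T=1$, $\kappa=2$ and a task with concentrability $C$ such that, whenever $\beta C>1$, every maximizer of $\mathbb J^{\rm fwd}_\beta$ has $\mathrm{Reg}(\phi)=1/2$.*

*Proof.* Part (a) is proved in Appendix A.1. For (b), let the state be three bits $(x,y,e)$, and let the behavior policy choose a uniform bit. The next $x'$ equals $1$ with probability $1/C$, and $y'$ is uniform, both drawn afresh. If $x=1$ then $e'=y\oplus a$. Otherwise $e'$ is a fresh uniform bit. Then
$$
I(Z';Z,A)\le I(Z';S,A)=I(Z';e')/C\le I(Z;S)/C .
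$$
If $\beta C>1$, every maximizer is therefore independent of the state. Take $r=e$ and $\rho=\mu(\cdot\,|\,x=1)$. The optimal value is $1$, and every policy that observes only $Z$ has value $1/2$. $\square$

### 5.3 The Optimal Rate

If we ask only that good policies be representable, the dependence on distribution shift can be removed.

**Proposition 3.** *For every MDP and $\varepsilon\in(0,1]$, there is one representation that is $\varepsilon$-sufficient for all tasks and has*
$$
I(Z;S)\le\big\lceil 36\,T\log|\mathcal A|/\varepsilon^2\big\rceil\,\kappa\, I_{\rm fwd}.
$$

*Proof (sketch).* Let $Z$ list $k$ sampled next states for each action, and act greedily on the sampled optimal values. Appendix A.2 has the full proof. $\square$

Both upper bounds exceed $I_{\rm fwd}$ by a factor of about $|\mathcal A|T/\varepsilon^2$. The next result shows that the whole factor is necessary.

**Proposition 4.** *There are absolute constants $c,c'>0$ with the following property. Let $T\ge2$ be an integer, let $|\mathcal A|\ge4$ be a power of two, let $0<\varepsilon\le10^{-5}$, and let $I\ge c'\log T\,\log(|\mathcal A|T/\varepsilon)$. There are an MDP with uniform behavior policy and $I_{\rm fwd}\le I$, and a finite family of tasks with $L\le c'\log(|\mathcal A|T)$, such that every representation that is $\varepsilon$-sufficient for all of these tasks has*
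$$
I(Z;S)\ge c\,\frac{|\mathcal A|\,T\,I}{\varepsilon^2\log T}.
$$

*Proof (sketch).* The state holds a random walk, together with lists of $k\asymp T/\varepsilon^2$ random vectors. By reading the right list, the agent can bias the walk by about $k^{-1/2}$ per step, which is worth about $\varepsilon$ over the horizon. The task determines which list matters and which parity of its vectors moves the walk. A reward-free encoder must therefore keep a constant fraction of all the lists.

The difficulty is that the dynamics cannot depend on the task. Storing the $T$ vectors for the reward to inspect would multiply $I_{\rm fwd}$ by $T$. Instead, the agent reports each parity, and the state folds the reports into a short random checksum that the reward verifies. Appendix A.3 has the full proof. $\square$

Together with (2), Propositions 1 and 4 locate the critical penalty. In these MDPs, every maximizer of $\mathbb J^{\rm raw}_\beta$ solves the whole family to accuracy $\varepsilon$ when
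$$
\beta\lesssim\frac{\varepsilon^2}{|\mathcal A|T\log(|\mathcal A|T)},
\qquad\text{and no maximizer does when}\qquad
\beta\gtrsim\frac{\varepsilon^2\log T}{|\mathcal A|T}.
$$

## 6 Counterexamples to Minimality

We now return to the conjecture in [1, Section 7]. Part (a) below refutes it for exact sufficiency, by exploiting the latent target. Part (b) shows that, once regret $\varepsilon$ is allowed, neither a raw target nor approximate maximization repairs it.

**Proposition 5.** *For every $n\ge2$ there are two-action MDPs, with uniform behavior policy, with the following properties.*

*(a) $Q^*(s,a)$ does not depend on $s$ for any reward, so the constant representation is exactly sufficient. Yet every maximizer of $I(Z';Z,A)$ has $I(Z;S)=\log n$.*

*(b) There are $2^{n+1}$ states, $I_{\rm fwd}=\log2$, and every representation satisfies*
$$
I(Z';Z,A)\le I(S';Z,A)\le\frac{I(Z;S)+\log 2}{n}.
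$$
*Yet some representation with $I(Z;S)=O(T/\varepsilon^2)$ is $\varepsilon$-sufficient for all tasks.*

*Proof.* (a) Let $\mathcal S=\{1,\dots,n\}$, with $P(s'|s,0)\propto s'$ and $P(s'|s,1)\propto n+1-s'$. The kernel ignores $s$, and $\mu$ is uniform. A maximizer has $I(Z';A)=I(S';A)$, so $Z'$ determines $\Pr(A=0\,|\,S')=S'/(n+1)$. Hence it determines $S'$.

(b) Let $s=(x,e)\in\mathbb F_2^n\times\mathbb F_2$. The next $x'$ is uniform, and $e'=a+\langle x,x'\rangle$. Then $\mu$ is uniform, $I_{\rm fwd}=\log 2$, and
$$
I(S';Z,A)=\log2-H(\langle x,x'\rangle\,|\,x',Z).
$$
A random sign with mean $t$ has entropy at least $(1-t^2)\log2$. Write $p_z$ for the law of $x$ given $Z=z$. Parseval's identity and Fano's inequality give
$$
I(S';Z,A)\le\log2\cdot\mathbb E\sum_xp_Z(x)^2\le\log2\cdot\mathbb E\max_xp_Z(x)\le\frac{I(Z;S)+\log2}{n}.
$$
The last claim follows from Proposition 3. $\square$

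In example (b), inequality (2) shows that for fixed $\beta>0$, bottleneck maximizers keep only an $O(1/n)$ fraction of the forward information. The guarantee of Proposition 1 is unaffected.

## 7 Discussion

The value of the forward information controls the size of a representation that serves all tasks, but the representation does not have to attain that value. It is enough to stop adding features when the gain per nat falls to about $\varepsilon^2/(|\mathcal A|T)$. This price can be chosen without knowing the reward, the number of states or $I_{\rm fwd}$.

The results have limits. The rate is a worst-case one, and particular MDPs may need far less. For deterministic dynamics $I_{\rm fwd}=H(S)$, so the size bounds promise no compression. The factors $\log T$ and $\log|\mathcal A|$ between Propositions 3 and 4 remain open. We also make no claim about the data or computation needed to find a stable representation. Since stability concerns one added feature at a time, a boosting analysis is a natural next step.

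## A Appendix

### A.1 Sufficiency of the Bottleneck: Proofs of Propositions 1 and 2(a)

We first prove two lemmas. The first is a standard consequence of the Hellinger bound.

**Lemma 1.** *Let $p,p'$ be distributions on a finite set, and let $\delta_0$ be either $\mathrm{KL}(p\|p')$ or $\mathrm{KL}(p'\|p)$. For any function $F$ with values in $[0,1]$ and any $c\in[0,1]$,*
$$
|\mathbb E_pF-\mathbb E_{p'}F|\le2\sqrt{\delta_0\,\mathbb E_p(F-c)^2}+\delta_0 .
$$

*Proof.* Write $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p)$. Multiply by $F-c$ and sum. Then apply Cauchy–Schwarz and the inequality $\sum(\sqrt{p'}-\sqrt p)^2\le\delta_0$. $\square$

Fix a task and a policy $\pi(a|s,z)$. Averaging over $z$ gives a stationary policy on $\mathcal S$, whose occupancy we call $d(s)$. Extend it to
$$
d(s,z,a,s',z')=d(s)\,\phi(z|s)\,\pi(a|s,z)\,P(s'|s,a)\,\phi(z'|s').
$$
For a function $Y$ of $(S',Z')$, define the model error
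$$
\mathcal E(Y)=\mathbb E_{(z,a)\sim d}\,\mathrm{KL}\big(d(Y|z,a)\,\|\,\mu(Y|z,a)\big).
$$

**Lemma 2.** *Let $\delta$ be as in (3).*

*(i) If $\phi$ is $\xi$-stable for $\mathbb J^{\rm raw}_\beta$, then $\mathcal E(Z')\le\mathcal E(S')\le\delta$.*

*(ii) If $\phi$ is $\xi$-stable for $\mathbb J^{\rm fwd}_\beta$, then $\mathcal E(Z')\le\delta$, and $\mathcal E(f(S'))\le\delta+\kappa\beta C\log2$ for every $f:\mathcal S\to\{0,1\}$.*

*Proof.* Let $w(s)=d(s)/\mu(s)\le C$. Independently of the data, draw a random function $g$ with values in $\mathcal A\cup\{\bot\}$ as follows. First draw $\tau$ uniformly from $[0,C]$. Then, for each $(s,z)$, set $g(s,z)=a$ with probability
$$
\mathbf 1[w(s)>\tau]\,\frac{\pi(a|s,z)}{\kappa\, b(a|s)},
$$
and set $g(s,z)=\bot$ otherwise. These probabilities sum to at most one because $\kappa b\ge1$. Put $G=g(S,Z)$.

*The gain.* By construction,
$$
\Pr(G=a,\ s,z,a,s',z')=\frac{d(s,z,a,s',z')}{\kappa C}.
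$$
Write $I(Y;G|Z,A)$ as an average of divergences, and keep only the terms with $G=A$. Since $g$ is independent of the data, we obtain
$$
\frac{\mathcal E(Y)}{\kappa C}\le I(Y;G\,|\,Z,A)\le I(Y;G\,|\,Z,A,g).\tag{4}
$$

*The cost.* Let $p_\tau=\mu(w>\tau)$, so that $\int_0^Cp_\tau\,d\tau=1$. Given $\tau$, we have $G\ne\bot$ with probability at most $p_\tau$. Hence the entropy of $G$ given this value of $\tau$ is at most $p_\tau\log(e|\mathcal A|/p_\tau)$. Gibbs' inequality against the density $(1+\tau)^{-2}$ on $(0,\infty)$ gives
$$
\int p_\tau\log\frac1{p_\tau}\,d\tau\le2\int p_\tau\log(1+\tau)\,d\tau\le2\,\mathbb E_\mu[w\log(1+w)].
$$
The last expectation equals $\mathrm{KL}(d(s)\|\mu(s))+\mathbb E_d\log(1+1/w)$. By Jensen's inequality, this is at most $L+\log2$. Therefore
$$
H(G\,|\,g)=H(G\,|\,g,\tau)\le H(G\,|\,\tau)\le\frac{2L+\log(4e|\mathcal A|)}{C}.\tag{5}
$$

*Part (i).* For a fixed $g$, appending $g(S,Z)$ raises $I(S';Z,A)$ by $I(S';g(S,Z)|Z,A)$. It raises $I(Z;S)$ by at most $H(g(S,Z))$. Stability, averaged over $g$, gives
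$$
I(S';G\,|\,Z,A,g)\le\beta H(G\,|\,g)+\xi .
$$
With (4) and (5), this yields $\mathcal E(S')\le\delta$. Data processing gives $\mathcal E(Z')\le\mathcal E(S')$.

*Part (ii).* For a fixed $g$, append the pair $(g(S,Z),f(S))$, which has at most $2|\mathcal A|+2$ values. Let $Y=(Z',f(S'))$. The new forward information is at least
$$
I(Y;Z,g(S,Z),A)\ge I(Z';Z,A)+I(Y;g(S,Z)\,|\,Z,A).
$$
Stability, averaged over $g$, gives
$$
I(Y;G\,|\,Z,A,g)\le\beta H(G\,|\,g)+\beta H(f(S))+\xi .
$$
Hence $\mathcal E(Y)\le\delta+\kappa\beta C\,H(f(S))$. A constant $f$ gives the first claim, and data processing gives the second. $\square$

**Proof of Propositions 1 and 2(a).** The solution $q$ of (1) takes values in $[0,1]$. Put
$$
v(z)=\max_aq(z,a),\qquad F=(1-\gamma)r(S')+\gamma v(Z'),
$$
so that $q=\mathbb E_\mu[F|Z,A]$. Let $v_0$ be the mean of $v(Z)$ when $S\sim\rho$. For the policy $\pi$ fixed above, define
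$$
\eta=\mathbb E_d[v(Z)-q(Z,A)]\ge0,\qquad D=\mathbb E_d\big|\mathbb E_d[F|Z,A]-q(Z,A)\big|.
$$
Under $d$, the law of $Z$ is $(1-\gamma)$ times its initial law plus $\gamma$ times the law of $Z'$. Also $\mathbb E_dr(S')=V^\pi$. It follows that $V^\pi-v_0=T\,\mathbb E_d[F-v(Z)]$, and so
$$
-T(D+\eta)\le V^\pi-v_0\le T(D-\eta).\tag{6}
$$

*The reward term.* Write $r=\int_0^1\mathbf 1[r>t]\,dt$. Lemma 2, Pinsker's inequality and Jensen's inequality give
$$
\mathbb E_d\big|\mathbb E_d[r(S')|Z,A]-\mathbb E_\mu[r(S')|Z,A]\big|\le e_r .
$$
Here $e_r=\sqrt{\delta/2}$ for the raw target, and $e_r=\sqrt{\delta/2}+0.6\sqrt{\kappa\beta C}$ for the latent target.

*The value term.* For each $(z,a)$, apply Lemma 1 with $p=d(Z'|z,a)$, $p'=\mu(Z'|z,a)$, the function $\gamma v$, and $c=q(z,a)$. Average over $(z,a)\sim d$ using Cauchy–Schwarz and $\mathcal E(Z')\le\delta$. Adding the reward term gives
$$
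D\le e_r/T+2\sigma\sqrt\delta+\delta,\qquad\text{where }\sigma^2=\mathbb E_d\big(\gamma v(Z')-q(Z,A)\big)^2.\tag{7}
$$

*The variance.* Expanding the square,
$$
\sigma^2=\gamma^2\,\mathbb E_dv(Z')^2-\mathbb E_dq^2-2\,\mathbb E_d[q\,(F-q)]+2(1-\gamma)\,\mathbb E_d[q\,r(S')].
$$
The first term is at most $\mathbb E_dv(Z)^2$, and $v^2-q^2\le2(v-q)$. Hence $\sigma^2\le2(\eta+D+1/T)$. The arithmetic–geometric mean inequality then gives
$$
2\sigma\sqrt\delta\le\tfrac12(\eta+D)+4\delta+2\sqrt{2\delta/T}.
$$
Substituting in (7) and rearranging,
$$
T(D-\eta)\le2e_r+10\,T\delta+4\sqrt{2T\delta}.\tag{8}
$$

*Conclusion.* Apply the upper bound in (6) to an optimal policy. Apply the lower bound to a policy that is greedy for $q$, for which $\eta=0$. By (8),
$$
\mathrm{Reg}(\phi)\le4e_r+20\,T\delta+8\sqrt{2T\delta}.
$$
If $\sqrt{T\delta}>1/16$, both propositions are trivial. Otherwise
$$
4\sqrt{\delta/2}+20T\delta+8\sqrt{2T\delta}\le\big(10\sqrt2+\tfrac54\big)\sqrt{T\delta}\le16\sqrt{T\delta}.
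$$
The latent target adds $2.4\sqrt{\kappa\beta C}$. The statement about maximizers follows from $\xi=0$ and (2). $\square$

### A.2 Sampled Next States: Proof of Proposition 3

The following lemma is also used in the lower bound.

**Lemma 3.** *Let $X_{ij}\sim p_i$ be independent, with $i$ in a finite set and $j\in\{1,\dots,k\}$. Let $N$ be a finite random variable that may depend on them, and let $i(N)$ be an index determined by $N$. Let $J$ be uniform on $\{1,\dots,k\}$ and independent of everything else. Then*
$$
\mathbb E_N\,\mathrm{KL}\big(\mathrm{law}(X_{i(N),J}\,|\,N)\,\|\,p_{i(N)}\big)\le H(N)/k .
$$

*Proof.* By convexity and nonnegativity, the divergence is at most $\frac1k\sum_{i,j}\mathrm{KL}(\mathrm{law}(X_{ij}|N)\|p_i)$. The mean of this sum is $\frac1k\sum_{i,j}I(X_{ij};N)$. By independence, that is at most $I(X;N)/k\le H(N)/k$. $\square$

**Proof of Proposition 3.** Let $k=\lceil36T\log|\mathcal A|/\varepsilon^2\rceil$. Given $s$, let $Z=(X_{aj})$ consist of $k$ independent samples from $P(\cdot|s,a)$ for each action $a$. Since $S'$ has law $\mu$,
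$$
I(Z;S)\le\mathbb E_\mu\mathrm{KL}\big(\phi(\cdot|S)\,\|\,\mu^{\otimes k|\mathcal A|}\big)=k\sum_a\mathbb E_\mu\mathrm{KL}\big(P(\cdot|S,a)\,\|\,\mu\big)\le k\kappa I_{\rm fwd}.
$$

Given a task, put $U=(1-\gamma)r+\gamma V^*$, so that $Q^*(s,a)=\mathbb E[U(S')|s,a]$. Choose an action $\hat a$ that maximizes $\frac1k\sum_jU(X_{aj})$. Let $d$ be the occupancy of this policy, and let $\eta=\mathbb E_d[V^*(S)-Q^*(S,A)]$. The regret is $T\eta$.

Given $s$, the maximal sample mean has expectation at least $V^*(s)$. Given also $\hat a=a$, its expectation is the mean of $U$ under $p'_{s,a}=\mathrm{law}(X_{aJ}\,|\,s,\hat a=a)$. Lemma 3 with $N=\hat a$ gives
$$
\mathbb E_d\,\mathrm{KL}\big(p'_{S,A}\,\|\,P(\cdot|S,A)\big)\le\delta_1:=\frac{\log|\mathcal A|}{k}.
$$
By Lemma 1 and Cauchy–Schwarz, $\eta\le2\sigma\sqrt{\delta_1}+\delta_1$, where
$$
\sigma^2=\mathbb E_dU(S')^2-\mathbb E_dQ^*(S,A)^2\le(1-\gamma)+\gamma\,\mathbb E_dV^*(S')^2-\mathbb E_dQ^*(S,A)^2\le\frac1T+2\eta .
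$$
Thus $\eta\le2\sqrt{\delta_1/T}+\eta/2+5\delta_1$. Since $T\delta_1\le\varepsilon^2/36$, the regret is at most $4\sqrt{T\delta_1}+10T\delta_1\le\varepsilon$. $\square$

### A.3 The Lower Bound: Proof of Proposition 4

Write $\chi_u(y)=(-1)^{\langle u,y\rangle}$ for $u,y\in\mathbb F_2^m$. Let $\Lambda=(y_{ij},\sigma_{ij})$ consist of $B$ lists, indexed by $i$. Each list has $k$ entries, and all entries are independent and uniform in $\mathbb F_2^m\times\{\pm1\}$. Put
$$
\lambda_{u,i}=\frac1k\sum_{j=1}^k\sigma_{ij}\,\chi_u(y_{ij}).
$$
For each $(u,i)$ this is an average of $k$ independent uniform signs. Its second moment is $1/k$ and its fourth moment is at most $3/k^2$, so
$$
(3k)^{-1/2}\le\mathbb E|\lambda_{u,i}|\le k^{-1/2}.\tag{9}
$$
We first show that predicting $\lambda_{u,i}$ at this scale requires a constant fraction of the information in the lists.

**Lemma 4.** *Let $k\ge2^{12}$ and $m\ge\max\{2^{12},4\log_2k\}$. Let $R$ be a finite random variable with $I(R;\Lambda)\le2^{-13}Bkm$, and let $(u,i)$ be uniform and independent of $(R,\Lambda)$. Then every function $f$ with values in $[-1,1]$ satisfies*
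$$
\mathbb E[f(R,i,u)\,\lambda_{u,i}]\le\frac1{16\sqrt k}.
$$

*Proof.* Let $\hat f_{R,i}(y)=\mathbb E_u f(R,i,u)\chi_u(y)$. Then $\sum_y\hat f_{R,i}(y)^2\le1$, and
$$
\mathbb E_u[f(R,i,u)\lambda_{u,i}]=\frac1k\sum_j\sigma_{ij}\,\hat f_{R,i}(y_{ij}).\tag{10}
$$
Call $y$ *heavy* for $(R,i)$ if $|\hat f_{R,i}(y)|>2^{-m/4}$. There are at most $2^{m/2}$ heavy vectors. Let $p_{ij}$ be the probability that $y_{ij}$ is heavy for $(R,i)$, and let $p$ be the average of the $p_{ij}$.

If $R$ and $y_{ij}$ were independent, this probability would be at most $2^{-m/2}$. Data processing therefore gives $I(R;y_{ij})\ge(p_{ij}m/2-1)\log2$. The $y_{ij}$ are independent, so these informations sum to at most $I(R;\Lambda)$. Hence
$$
p\le\frac2m+\frac{2^{-12}}{\log 2}\le2^{-10}.
$$

Let $N_i$ be the number of heavy entries in list $i$. If the vectors in that list are distinct, Cauchy–Schwarz bounds (10) by $\sqrt{N_i}/k+2^{-m/4}$. They fail to be distinct with probability at most $k^22^{-m}$, and (10) is always at most $1$. The expectation is therefore at most
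$$
\sqrt{p/k}+2^{-m/4}+k^22^{-m}\le\frac1{32\sqrt k}+\frac2k\le\frac1{16\sqrt k}.\qquad\square
$$

**Proof of Proposition 4.** Write $|\mathcal A|=4B$ with $B=2^n$, and set
$$
k=\Big\lfloor\frac{T}{(800\varepsilon)^2}\Big\rfloor\ge2^{12}T,\qquad
\ell=\lceil\log_2(4T)\rceil,\qquad K=\lceil2\pi\sqrt T\rceil,\qquad\omega=\frac{2\pi}K .
$$
Then $1/(2\sqrt T)\le\sin\omega\le\omega\le1/\sqrt T$. Let $m\ge\max\{2^{12},4\log_2k,n+1\}$ be an integer, to be fixed at the end.

**Step 1: The MDP.** A state is a pair $s=(o,\Lambda)$. The lists $\Lambda$ are as above, indexed by $i\in\mathbb F_2^n$. The *core* $o=(x,h,y,\sigma)$ consists of:

- a counter $x\in\mathbb Z_K$;
- a checksum $h$, which is an affine map $\mathbb F_2^m\times\mathbb F_2^n\to\mathbb F_2^\ell$;
- a pending entry $(y,\sigma)\in\mathbb F_2^m\times\{\pm1\}$.

An action is a triple $(\alpha,i,e)\in\{\pm1\}\times\mathbb F_2^n\times\mathbb F_2$. A transition draws, uniformly and independently, a matrix $\Gamma\in\mathbb F_2^{\ell\times(n+1)}$, an index $J\in\{1,\dots,k\}$, and new lists $\Lambda'$. It sets
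$$
x'=x+\sigma(-1)^e,\qquad
h'(\tilde u,\tilde\imath)=h(\tilde u,\tilde\imath)+\Gamma\begin{pmatrix}\langle\tilde u,y\rangle+e\\ \tilde\imath+i\end{pmatrix},\qquad
(y',\sigma')=(y_{iJ},\alpha\sigma_{iJ}).
$$

Suppose the state and action are uniform. Then $(x,h)$ is translated by an independent amount, and $(y',\sigma')$ is uniform and independent of the result. So the uniform distribution $\mu$ is stationary. Since $\Lambda'$ is fresh, $I_{\rm fwd}$ is at most the logarithm of the number of cores:
$$
I_{\rm fwd}\le\log K+\big(\ell(m+n+1)+m+1\big)\log2\le c_1m\log T\tag{11}
$$
for an absolute constant $c_1$.

**Step 2: The tasks.** There is one task for each $\theta=(u,i^*,v)\in\mathbb F_2^m\times\mathbb F_2^n\times\mathbb F_2^\ell$. Call a core *valid* if $h(u,i^*)=v$. Call an action *honest* if $i=i^*$ and $e=\langle u,y\rangle$. An honest action preserves $h(u,i^*)$, and any other action makes it uniform.

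Let $\nu_\theta$ be the uniform law on valid cores. The initial distribution has core $o\sim\nu_\theta$ and independent uniform lists.

Put $\bar x=x+\sigma\chi_u(y)$, and define the potential
$$
W(o)=\begin{cases}\frac12+\frac18\sin(\omega\bar x)&\text{if $o$ is valid,}\\[2pt] \frac14&\text{otherwise.}\end{cases}
$$
Let $Q(s,a)=\mathbb E[W(o')|s,a]$, $M(s)=\max_aQ(s,a)$ and $\bar M(o)=\mathbb E_\Lambda M(o,\Lambda)$. The reward is
$$
r(s)=M(s)+T\big(W(o)-\bar M(o)\big).
$$
Then $(1-\gamma)r+\gamma M=M-\bar M+W$, whose average over the lists is $W$. So $Q$ solves the Bellman optimality equation, which gives $Q^*=Q$ and $V^*=M$.

We check that $r$ takes values in $[0,1]$. Write $\lambda=\lambda_{u,i^*}$. For a valid core and an honest action, $\bar x'=\bar x+\alpha\sigma_{i^*J}\chi_u(y_{i^*J})$. Hence
$$
Q(s,a)=\tfrac12+\tfrac18\big(\cos\omega\,\sin(\omega\bar x)+\alpha\lambda\sin\omega\,\cos(\omega\bar x)\big)\in\big[\tfrac38,\tfrac58\big].\tag{12}
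$$
In every other case, the next core is valid with probability at most $2^{-\ell}$. Hence
$$
\tfrac14\le Q(s,a)\le\tfrac14+\tfrac{3}{32T}\le\tfrac5{16}.\tag{13}
$$
On valid cores, (9) and (12) give $|W-\bar M|\le\frac18(\omega^2/2+\omega/\sqrt k)\le\frac3{16T}$. On invalid cores, (13) gives the same bound. Since $M\in[\frac14,\frac58]$, we have $r\in[0,1]$.

Equations (12) and (13) also give the gaps $V^*-Q^*$ at a valid core. A dishonest action has gap at least $1/16$. An honest action with sign $\alpha$ has gap
$$
G=\zeta\big(|\lambda\cos(\omega\bar x)|-\alpha\lambda\cos(\omega\bar x)\big),\qquad\zeta=\tfrac18\sin\omega.\tag{14}
$$

**Step 3: The distribution shift.** Fix any policy, and let $h^{\rm lin}$ be the linear part of $h$. The pair $(h^{\rm lin},y)$ is initially uniform. In each step, $h^{\rm lin}$ is translated by an amount that depends only on $(y,\Gamma)$. The pair would therefore stay uniform if $y'$ were drawn uniformly.

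Given the current pair, $y'$ is independent of $\Gamma$. By Lemma 3 with $N=i$, and convexity, its law has divergence at most $(\log B)/k$ from uniform. By the chain rule, the pair at time $t$ has divergence at most $t(\log B)/k$ from uniform.

The rest of the core takes $2^{\ell+1}K$ values, and the lists are uniform and independent of the core. By convexity,
$$
L\le T(\log B)/k+\log(2^{\ell+1}K)=O(\log(|\mathcal A|T)).
$$

**Step 4: Reduction to honest play.** Suppose that
$$
I(Z;S)\le2^{-13}Bkm.\tag{15}
$$
For each $\theta$, fix any policy $\pi_\theta$ that observes only the $Z_t$, possibly with memory. We will show that its regret, averaged over uniform $\theta$, exceeds $\varepsilon$.

Define the *corrected process* by running $\pi_\theta$, keeping its signs $\alpha_t$, and executing the honest values of $(i,e)$ in place of the proposed ones. All its cores are valid. Let $G_t$ be its gaps (14), and put $X=\sum_{t<T}G_t$.

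Couple this process with the true one until the first dishonest proposal. The true gaps in the first $T$ steps then sum to at least $\min\{X,\frac1{16}\}\ge X-4X^2$. The regret is the expected discounted sum of gaps, and $\gamma^t\ge1/3$ for $t<T$.

Put $\Delta=\zeta T/\sqrt k$. Since $0\le G_t\le2\zeta|\lambda_t|$, we have $\mathbb EX^2\le4\Delta^2$. Therefore
$$
\text{regret of }\pi_\theta\ \ge\ \tfrac13\big(\mathbb EX-16\Delta^2\big).\tag{16}
$$

**Step 5: The core stays nearly uniform.** This step rules out steering to rare cores at which the encoder is more informative.

In the corrected process, $(x',h')$ depends only on $o$ and $\Gamma$. Given $(y,\sigma,\Gamma)$, it is a translation of $(x,h)$ that preserves validity. So $\nu_\theta$ would be stationary if $(y',\sigma')$ were drawn uniformly.

Given $o_t$, the actual $(y',\sigma')$ is independent of $\Gamma$. Apply Lemma 3 with $N=\alpha_t$ and the fixed index $i^*$. Multiplying a sign by $\alpha_t$ preserves the uniform law. By convexity, the law of $(y',\sigma')$ given $o_t$ thus has divergence at most $(\log2)/k$ from uniform.

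The chain rule gives $\mathrm{KL}(\mathrm{law}(o_t)\|\nu_\theta)\le t(\log2)/k$. By Pinsker's inequality,
$$
\mathrm{TV}(\mathrm{law}(o_t),\nu_\theta)\le\tfrac1{32}\qquad\text{for }t<T.\tag{17}
$$

**Step 6: The loss per step.** Let $\bar\alpha_{t,\theta}(o,z)=\mathbb E[\alpha_t\,|\,o_t=o,Z_t=z]$ in the corrected process, with value $0$ on null events. Given $o_t$, the pair $(\Lambda_t,Z_t)$ is independent of the past. So $\alpha_t$ is independent of $\Lambda_t$ given $(o_t,Z_t)$. It follows that $\mathbb EG_t=\mathbb E\,\psi_{t,\theta}(o_t)$, where
$$
\psi_{t,\theta}(o)=\zeta\,\mathbb E\big[\,|\lambda\cos(\omega\bar x)|-\bar\alpha_{t,\theta}(o,Z)\,\lambda\cos(\omega\bar x)\big].\tag{18}
$$
In (18), $\Lambda$ is uniform and $Z\sim\phi(\cdot|o,\Lambda)$. By (9), $0\le\psi_{t,\theta}\le2\zeta/\sqrt k$. Then (17) gives
$$
\mathbb EG_t\ge\mathbb E_{\nu_\theta}\psi_{t,\theta}-\frac{\zeta}{16\sqrt k}.
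$$

Now draw $\theta$ uniformly and $o\sim\nu_\theta$. Every $\theta$ has the same number of valid cores. Hence $o$, $u$ and $i^*$ are independent and uniform, and $v=h(u,i^*)$. In particular, $(o,\Lambda)$ has law $\mu$ and is independent of $(u,i^*)$.

The first term inside the expectation in (18) has mean at least $\frac12(3k)^{-1/2}\ge1/(4\sqrt k)$. This follows from (9), because $\bar x$ is uniform and $\mathbb E|\cos(\omega\bar x)|\ge\mathbb E\cos^2(\omega\bar x)=\frac12$.

For the second term, take $R=(o,Z)$. Then $I(R;\Lambda)=I(Z;\Lambda|o)\le I(Z;S)$. Because $v=h(u,i^*)$, the factor $\bar\alpha_{t,\theta}(o,Z)\cos(\omega\bar x)$ is a function of $(R,i^*,u)$ with values in $[-1,1]$. By (15) and Lemma 4, the second term has mean at most $1/(16\sqrt k)$.

Combining these bounds, for every $t<T$,
$$
\mathbb E_\theta\,\mathbb EG_t\ge\frac{\zeta}{\sqrt k}\Big(\frac14-\frac1{16}-\frac1{16}\Big)=\frac\zeta{8\sqrt k}.
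$$
Thus $\mathbb E_\theta\,\mathbb EX\ge\Delta/8$.

**Step 7: Conclusion.** The bounds on $\sin\omega$ and $k$ give
$$
\tfrac1{16}\sqrt{T/k}\le\Delta\le\tfrac18\sqrt{T/k}\le\tfrac1{256}.
$$
By (16), the average regret is at least
$$
\frac13\Big(\frac\Delta8-16\Delta^2\Big)\ge\frac{\Delta}{48}\ge\frac{\sqrt{T/k}}{768}\ge\frac{800}{768}\,\varepsilon>\varepsilon .
$$
So a representation that is $\varepsilon$-sufficient for every task in the family must violate (15).

Finally, take $m=\lfloor I/(c_1\log T)\rfloor$. If $c'$ is large enough, the hypothesis on $I$ ensures that $m\ge\max\{2^{12},4\log_2k,n+1\}$. By (11), $I_{\rm fwd}\le I$. Every representation that is $\varepsilon$-sufficient for the family then has
$$
I(Z;S)>2^{-13}Bkm\ge c\,\frac{|\mathcal A|\,T\,I}{\varepsilon^2\log T}.\qquad\square
$$
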